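# Bounded Coordination of Euler-Lagrange Networks with Switching Links: Feasibility up to Constant Factors in the Absence of Fast Fly-bys

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks from which initial states a network of $N$ agents with bounded actuation can be coordinated while staying connected, if links may break and form along the way. It gives an explicit test that counts agents along their constant-velocity extrapolations. The test is necessary for every initial state. Conversely, if a state passes it with acceleration bound $a$ and a positive margin in the communication radius, then the bound $C\kappa^2a$ suffices. The constant $C$ depends on the dimension and the relative margin, but not on $N$. The number $\kappa$ measures fast fly-bys and equals $1$, for example, if no two agents approach each other or if all start within range of each other. Some dependence on $\kappa$ is unavoidable. The proof rests on a second result: with a positive margin, keeping connectivity slows a rest-to-rest change of formation by at most a constant factor. Both results concern centrally planned motions of point agents in free space. They transfer to Euler-Lagrange networks with known dynamics and initial speeds well below a speed limit.

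## I. Introduction

Coordination of a multi-agent system relies on communication, and communication has limited range. A coordinating controller must therefore keep the communication graph connected [1]. It may preserve *local* connectivity, that is, every initial link. Or it may preserve only *global* connectivity, that is, some path between each pair of agents at each time.

Gradient-based controls have preserved local connectivity for first-order agents [2], double integrators [3] and Euler-Lagrange systems [4]. With inertia and bounded actuation, success depends on the initial state [5]–[7]. The starting point of this paper is [6], where Yang, Constantinescu and Shi give the exact condition for two agents on a line. For $N$ Euler-Lagrange systems, they give sufficient energy conditions, assuming that all initial links are kept and none is created.

Global connectivity has been maintained through link addition and deletion [8], bounded control of the algebraic connectivity [9], and predictive control [10], [11]. These works design controllers. They do not characterize the initial states from which bounded forces can keep a network connected. That question is nonconvex, because a solution may use any sequence of spanning trees.

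The closest results are algorithmic. The longest move needed to make a set of agents on a graph connected [12] can be approximated within a constant factor [13], but there only the final positions are constrained. Fekete et al. [14], [15] reconfigure a connected swarm of grid robots in time proportional to the largest displacement, provided that both shapes are unions of sufficiently large squares. For a line of labeled robots, they prove a slowdown of at least order $\sqrt N$. Their robots avoid collisions but have no inertia. The idea of a temporary scaffold that keeps the moving agents connected is taken from their work.

This paper extends the two-agent condition of [6] to the global connectivity of networks of any size. For a fixed dimension and a fixed positive relative margin in the communication radius, it shows that:

1. any connected formation of labeled agents, however thin, can be turned into any other within a constant multiple of the unconstrained rest-to-rest time (Theorem 1);
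2. an explicit test on the initial state is necessary for connected coordination, and is sufficient once the acceleration bound is multiplied by a constant times $\kappa^2$, where $\kappa$ is the fly-by number of the state (Theorem 2).

Two consequences follow for agents with bounded acceleration and no speed limit. For agents launched from one point, the least acceleration bound has a closed formula, up to a constant factor. For some expanding planar networks, any controller that uses only initial links needs order $\sqrt N$ times more acceleration than connectivity itself requires.

The results concern feasibility. The motions are planned from the full initial state, collisions are not excluded, and the constants are large.

## II. Problem Statement

Consider $N\ge2$ systems with task space dynamics

$$\mathfrak M_i\ddot x_i+\mathfrak C_i\dot x_i+\mathfrak g_i=f_i,\qquad |f_i^k|\le\bar f_i^k,\tag{1}$$

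where $x_i\in\mathbb R^n$ and the superscript $k$ selects a component. As in [6], the dynamics have the following properties:

- **P.1** $\lambda_{i1}I\preceq\mathfrak M_i\preceq\lambda_{i2}I$, with $\lambda_{i1}>0$.
- **P.2** $\|\mathfrak C_i\dot x_i\|\le c_i\|\dot x_i\|^2$ and $|\mathfrak g_i^k|\le\gamma_i^k$.

The analysis uses two assumptions:

- **A.1** The dynamics are known, and P.1–P.2 hold on all of $\mathbb R^n$. There are no obstacles, singularities or collision constraints.
- **A.2** Speeds are limited to $\bar v$, where $\gamma_i^k+c_i\bar v^2<\bar f_i^k$. If all $c_i=0$, then $\bar v=\infty$ is allowed.

A *motion* is a family of $N$ trajectories with Lipschitz velocities. It is *admissible* if it obeys (1) and the speed limit. Put

$$\underline a=\min_{i,k}\frac{\bar f_i^k-\gamma_i^k-c_i\bar v^2}{\lambda_{i2}},\qquad \bar a=\max_i\frac{\|\bar f_i\|+\|\gamma_i\|+c_i\bar v^2}{\lambda_{i1}}.\tag{2}$$

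By (1), every admissible motion has accelerations at most $\bar a$. Conversely, inverse dynamics makes every motion with accelerations at most $\underline a$ and speeds at most $\bar v$ admissible. It thus suffices to study motions with bounded acceleration.

For configurations $p=(p_1,\dots,p_N)$ and $q$, write $p_{ij}=p_i-p_j$ and $\|p-q\|_\infty=\max_i\|p_i-q_i\|$.

- **D.1** A configuration $p$ is *$s$-connected* if the graph of the pairs with $\|p_{ij}\|\le s$ is connected.

The communication radius is $r$, and a margin $0<\epsilon\le r/2$ is fixed throughout. One classical result is needed [16]:

- **L.1** (Kirszbraun) A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same Lipschitz constant.

**Problem 1.** Given the initial state, find an admissible motion that: 1) is $r$-connected at all times; 2) brings all agents to rest at a common point in finite time.

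Let $v_i=\dot x_i(0)$ and $V=\max_i\|v_i\|$, and call $y_i(t)=x_i(0)+tv_i$ the *free flight*. A motion with accelerations at most $a$ obeys

$$\|x(t)-y(t)\|_\infty\le at^2/2.\tag{3}$$

Suppose that two agents on a line start at distance $d_{12}$ and separate at speed $w$. By (3), their link survives only if $d_{12}+wt\le r+at^2$ for all $t$, that is, if $w^2\le4a(r-d_{12})$. This is the condition of [6] for equal bounds. Larger networks face a second obstacle: a chain across a ball of radius $\ell$ takes about $2\ell/r$ agents, and they must be found nearby. The following test combines the two obstacles.

**D.2** For $a,s,t>0$, put

$$H=\lceil6at^2/\epsilon\rceil,\qquad \ell=Hs+at^2.\tag{4}$$

The initial state *passes the test* $\mathsf T(a,s)$ if the following hold for every $t>0$, with distances measured in $y(t)$:

- **T.1** $y(t)$ is $(s+at^2)$-connected.
- **T.2** Either $\operatorname{diam}y(t)\le2\ell$, or there is an $(s+at^2)$-connected set $Z$ of agents such that every agent is within $\ell$ of $Z$, and every member of $Z$ has at least $2H$ other agents within $\ell$.

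**D.3** The *fly-by number* of the initial state, for the bound $a$, is the least $\kappa\ge1$ such that

$$t\|v_{ij}\|\le\kappa\left(\|y_{ij}(t)\|+r+at^2\right)\quad\text{for all }i,j\text{ and }t\ge0.\tag{5}$$

This number is always finite. It is large only if two distant agents are on a fast near-collision course. In particular, $\kappa=1$ if each pair satisfies at least one of

$$x_{ij}(0)^{\mathsf T}v_{ij}\ge0,\qquad \|x_{ij}(0)\|\le r,\qquad \|v_{ij}\|^2\le a\left(\|x_{ij}(0)\|+r\right).$$

Indeed, the first two cases give $t\|v_{ij}\|\le\|y_{ij}(t)\|+r$. The third gives $2t\|v_{ij}\|\le\|x_{ij}(0)\|+r+at^2$, and $\|x_{ij}(0)\|\le\|y_{ij}(t)\|+t\|v_{ij}\|$.

## III. Main Result

The test examines each instant separately. The main difficulty is to join connected configurations chosen at different instants, since their spanning trees may be unrelated. Section III-A does so for agents at rest. Section III-B relates the test to connected configurations, and Section III-C treats moving agents.

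### A. Reconfiguration from Rest

The following lemma is stated in a general normed space because Section III-C applies it to trajectories.

**L.2** For every $m$ and $0<\eta\le1$, there is an integer $B$ with the following property. Let $p$ and $q$ be $s$-connected configurations in an $m$-dimensional normed space, with $\|p-q\|_\infty\le d$. Then $p$ and $q$ are joined by a path of $(1+\eta)s$-connected configurations that consists of $B$ straight pieces, each of $\|\cdot\|_\infty$-length at most $Bd$.

The margin $\eta$ frees a fixed fraction of the agents everywhere. The freed agents build temporary links. With their help, the structure that connects $p$ is replaced by the one that connects $q$ in a constant number of parallel stages.

Scale so that $s=1$, and put $\rho=1+\eta$. If $d\le\eta/2$, the straight path will do. Otherwise, let $h=\max\{\lceil d\rceil,h_0\}$ for a large integer constant $h_0$. In this proof, constants and $O(\cdot)$ depend only on $m$ and $\eta$.

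A *move* is a straight path of $\rho$-connected configurations with length $O(h)$. Two configurations are *equivalent* if $O(1)$ moves join them. Since $h=O(d)$, it suffices to show that $p$ and $q$ are equivalent. A straight path is $\rho$-connected in either of two cases, the first by convexity of the norm:

- **M.1** Some connected graph on the agents has all its edges of length at most $\rho$ at both ends of the path.
- **M.2** The stationary agents are $\rho$-connected, and every other agent is always within $\rho$ of one of them.

If $\operatorname{diam}p\le K_0h$ for a large constant $K_0$, the agents can contract to $p_1$ and expand to $q$, by M.1. Assume therefore that $\operatorname{diam}p>K_0h$. Then any connected graph that has edges of length $O(h)$ and comes within $O(h)$ of all $p_i$ has as many vertices as the proof will need. The constants $h_0$ and $K_0$ are fixed last, and no constant in the five steps below depends on them.

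Let $\Lambda$ be a maximal set of points with mutual distances at least $h$. Every point is within $h$ of $\Lambda$. By comparison of volumes, a ball of radius $\lambda h$ contains at most $(2\lambda+1)^m$ points of $\Lambda$.

A *frame* is a finite connected graph with straight edges of length $O(h)$. Its vertices, called *stations*, lie on $\Lambda$, at most two at each point. Cut each edge $uu'$ into $2\lceil\|u-u'\|/(2\rho)\rceil$ equal parts. The *posts* of $u$ are $u$ itself and, on each edge at $u$, the cut points up to and including the midpoint. Their number is

$$\nu(u)=1+\sum_{uu'}\left\lceil\frac{\|u-u'\|}{2\rho}\right\rceil=O(h).$$

A *staffing* assigns each agent $i$ to a station within $O(h)$ of $p_i$, so that each station $u$ receives a *crew* of at least $\nu(u)+2h$ agents. A *deployment* of a staffed frame puts one crew member on each post and leaves the others *idle* at their station. Every deployment is $\rho$-connected.

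**Step 1: $p$ and $q$ are equivalent to deployments with spare agents.**

Let $L=32h\lceil1/\eta\rceil$, and let $\pi(i)\in\Lambda$ be within $h$ of $p_i$. Root a spanning tree of $p$ whose edges have length at most $1$. Call an agent a *joint* if its depth is a positive multiple of $L$. Call a joint *full* if it has a descendant $L$ levels below it.

For a joint $z$, let $z^-$ be its ancestor $L$ levels above, and put $u=\pi(z^-)$. Put $u'=\pi(z)$ if $z$ is full, and $u'=u$ otherwise. These points, and the segments $uu'$ with $u\ne u'$, form a frame $F_p$. It is connected because ancestors lead to the root, and its edges have length at most $L+2h$. Every station occurs as $u$ or $u'$ for some full joint.

Since $1/\rho\le1-\eta/2$,

$$\left\lceil\frac{L+2h}{2\rho}\right\rceil\le\frac L2-\frac{L\eta}4+h+1\le\frac L2-5h-1.$$

Hence each joint has a sequence $\xi_0=u,\xi_1,\dots,\xi_L=u'$, with steps at most $\rho$, of the following form. The terms $\xi_1,\dots,\xi_{L/2}$ list at least $5h+1$ copies of $u$ and then the other posts of $u$ on $uu'$. The terms $\xi_L,\dots,\xi_{L/2+1}$ do the same for $u'$.

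Send each agent that is $j$ levels below $z$, $1\le j\le L$, to $\xi_j$. Assign it to $u$ if $j\le L/2$ and to $u'$ otherwise. Send and assign the agents of depth at most $L$ to $\pi(\text{root})$. Each joint $z$ lands on $\pi(z^-)$, the start of its own sequence. So all tree edges end with length at most $\rho$, and M.1 applies.

A full joint has descendants on all $L$ levels, so all posts are now occupied. Keep one crew member on each post, and move the others along their edges to their stations (M.2). The result is a deployment of $F_p$ with crews of size at least $\nu(u)+5h$. The station of agent $i$ is within $2L+h$ of $p_i$.

The same construction for $q$ gives a frame $F_q$, whose stations are regarded as distinct from those of $F_p$. Let $K=4L/h+3$, an integer constant. All edges of both frames have length at most $Kh$. Two stations whose crews share an agent are at most $Kh$ apart.

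**Step 2: any two deployments of the same frame are equivalent.**

Choose an integer constant $K_1$ such that $K_1h$ bounds all edge lengths and the distance between the two stations of each agent. At most $\Delta=2(2K_1+1)^m$ stations lie within $K_1h$ of a given one. With $M=\Delta K_1$, it follows that $\nu(u)\le Mh$.

While every crew has at least $h$ idle members, a station $u$ can be *serviced* as follows.

1. Take a connected set of $M+1$ stations containing $u$. Each of the other $M$ stations lends $h$ idle agents, which travel to $u$ along edges (M.2).
2. These $Mh$ agents spread out from $u$ and line, with gaps at most $1$, the segments from $u$ to all stations within $K_1h$ (M.1).
3. The crew of $u$ is now not needed for connectivity, and it gathers at $u$. Any chosen members leave along the lined segments to join other crews. The rest fill the posts of $u$ in any prescribed order (M.2).
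4. The borrowed agents undo operations 2 and 1.

Stations more than $2MK_1h$ apart can be serviced simultaneously. Greedy coloring divides the stations into $O(1)$ classes with this separation. Thus a *round*, in which every station is serviced once, takes $O(1)$ moves.

Let $J=2(M+2)$. If $g$ agents have a given initial station and a given final station, divide them into $J$ batches so that the first $j$ batches contain $\lfloor jg/J\rfloor$ agents. Transfer batch $j$ in round $j$. Throughout that round, the crew of $u$ contains its outgoing batches after the $j$-th and its incoming batches before the $j$-th. Its size is therefore at least

$$\left(1-\frac jJ+\frac{j-1}J\right)(\nu(u)+2h)-\Delta\ \ge\ \nu(u)+h,$$

provided that $h_0\ge2\Delta$. So all services can be carried out. One further round puts the agents on their prescribed posts.

**Step 3: small parts of a frame can be removed.**

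Let $F\subseteq F'$ be frames, and suppose that deleting the stations of $F$ from $F'$ leaves components with $O(1)$ stations each. Then any deployment of $F'$ is equivalent to a deployment of $F$.

To see this, choose for each such component $W$ an edge $e_W$ to a station $u_W$ of $F$. Move and assign all crews of $W$ to $u_W$. At the same time, each station of $F$ recalls its agents from the edges that are not in $F$. Apply M.1 to the graph that joins each idle agent to the agent on the post at its station and joins consecutive posts along:

- every half-edge of $F'$;
- the whole of each edge of $F$, each edge inside a component $W$, and each $e_W$.

This graph is connected, and each of its links either stays fixed or shrinks to a point. The crews of $F$ only grow.

**Step 4: construction of hybrid frames.**

From now on, the crew of a station and its number $\nu(u)$ are those of Step 1. Put

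$$b_1=2K+1,\qquad K_2=(b_1+2)K,\qquad b_2=K_2+1.$$

Partition the stations of $F_q$ into connected *blocks*, each with at least $b_2$ and at most $O(1)$ stations. To do so, repeatedly cut from a rooted spanning tree a minimal branch with at least $b_2$ stations, and merge the remainder with the last block. The upper bound holds because degrees are $O(1)$. Choose an integer constant $b_3$ such that every block $\beta$ satisfies

$$b_2h+\sum_{u\in\beta}(\nu(u)+2h)\le b_3h.\tag{6}$$

Color the blocks greedily with colors $1,\dots,\chi$, where $\chi=O(1)$, so that blocks of equal color are more than $3b_3K_2h$ apart.

At stage $k=0,\dots,\chi$, the blocks of color at most $k$ are *active*. A station of $F_p$ is *spent* if its crew meets the crew of a station in an active block. Delete the spent stations from $F_p$, and call a remaining component *large* if it has at least $b_1$ stations. The *pieces* of stage $k$ are the active blocks and the large components. All their crews are pairwise disjoint.

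Call two active blocks *adjacent* if they are within $K_2h$ of each other. Call an active block and a large component adjacent if they are within $2Kh$. This graph on the pieces is connected, as follows.

For $k=0$, the only piece is $F_p$. For $k\ge1$, choose for each spent station $u$ an active block $\beta(u)$ within $Kh$ of it. Every active block has a spent station within $Kh$, and every large component has a spent neighbor in $F_p$. So every piece equals or is adjacent to some $\beta(u)$. Now let $u$ and $u'$ be consecutive spent stations on a path of $F_p$. If the stations between them lie in a large component, that component is adjacent to both $\beta(u)$ and $\beta(u')$. Otherwise $\|u-u'\|\le b_1Kh$, so $\beta(u)$ and $\beta(u')$ are equal or adjacent. Since $F_p$ is connected, so is the graph on the pieces.

Root a spanning tree of this graph. Let each non-root piece *own* a *bridge*, which is a shortest edge from one of its stations to a station of its parent. An edge of length at most $\lambda h$, with $\lambda$ an integer, adds at most $(\lambda+1)h$ posts. Thus the bridge of a large component adds at most $b_1h$ posts, and that of a block at most $b_2h$.

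Let $S_k$ be the frame made of the stations of all pieces, the edges of $F_p$ and $F_q$ between these stations, and the bridges. Its edges have length at most $K_2h$. A station of $F_p$ outside $S_k$ is within $b_1Kh$ of an active block. Hence every station of $F_p$ or $F_q$ is within $K_2h$ of $S_k$. Moreover, $S_0=F_p$, and $S_\chi$ is $F_q$ with some added edges.

**Step 5: passage from $S_k$ to $S_{k+1}$.**

Let $U=S_k\cup S_{k+1}$, and call the blocks of color $k+1$ *new*. The stations of $U$ outside $S_k$ are those of the new blocks. A station outside $S_{k+1}$ is either newly spent, or lies in a component of fewer than $b_1$ stations that has a newly spent neighbor. All these stations are within $K_2h$ of a new block.

New blocks are more than $3K_2h$ apart. So any connected set of these stations stays near a single block and has $O(1)$ members. In particular, $S_k$ is too large to be such a set. It therefore meets $S_{k+1}$, and $U$ is a frame. Both inclusions $S_k\subseteq U$ and $S_{k+1}\subseteq U$ satisfy the hypothesis of Step 3.

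It remains to staff $U$. Each station $u$ of $S_k$ keeps $\nu(u)+2h$ members of its crew. By Step 1, it also has three spare *teams* of $h$ agents, which are used as follows.

- First teams supply the posts on the bridges of $S_k$. For the bridge that it owns, a block uses $b_2$ of its stations. A large component uses a connected set of $b_1$ of its stations that contains the end of its bridge.
- Second teams supply, in the same way, the bridges of $S_{k+1}$ whose owners are not new blocks. The stations of these owners all belong to $S_k$.
- Third teams supply the new blocks and the bridges that they own. By (6), $b_3$ teams suffice for each. Take them from a connected set of $b_3$ stations of $S_k$ that comes within $K_2h$ of the block. This set lies within $b_3K_2h$ of the block, so different new blocks use disjoint sets.

No team is used twice, and each is assigned within $O(h)$ of its original station. Assign every remaining agent $i$ to a station nearest to $p_i$. This staffs $U$.

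By Step 3, a deployment of $U$ is equivalent to a deployment of $S_k$ and to one of $S_{k+1}$. Step 2 joins the deployments obtained for the same $S_k$, and Step 3 passes from $S_\chi$ to $F_q$. There are $O(1)$ stages, so Steps 1 and 2 make $p$ and $q$ equivalent. This proves L.2. $\square$

Now apply L.2 in $\mathbb R^n$, with $s=r-\epsilon$ and $\eta=\epsilon/(4r)$. Traverse each straight piece from rest to rest, with a bang-bang profile common to all agents. Under the bounds $a$ and $\bar v$, a time of $\max\{2\sqrt{Bd/a},\,2Bd/\bar v\}$ per piece suffices. On the other hand, a single agent needs at least

$$T_0=\max\left\{2\sqrt{d/a},\ d/\bar v\right\}$$

to travel a distance $d$ from rest to rest. Taking $C=2B^2$ gives the first theorem.

**Theorem 1.** *There is a constant $C$, depending only on $n$ and $r/\epsilon$, with the following property. Let $p$ and $q$ be $(r-\epsilon)$-connected configurations in $\mathbb R^n$, let $d=\|p-q\|_\infty$, and let $a>0$. Then some $r$-connected motion from rest at $p$ to rest at $q$ has accelerations at most $a$, speeds at most $\bar v$, and duration at most $CT_0$. No motion with these bounds, connected or not, takes less than $T_0$. Under A.1–A.2, the motion is admissible for $a=\underline a$.*

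**Remark.** Unlike the constant-factor results in [14], [15], the theorem does not require thick shapes. In exchange, it uses a margin and lets agents coincide. Section IV-A shows that the margin cannot be dropped.

### B. The Counting Test

At a fixed time, the test decides approximately whether a connected configuration is within reach.

**L.3** Fix $a,s,t>0$.

1. If some $s$-connected configuration is within $at^2/2$ of $y(t)$, then T.1 and T.2 hold at time $t$.
2. If T.2 holds at time $t$, then some $(s+\epsilon/4)$-connected configuration is within $4\ell$ of $y(t)$.

For the first claim, take a spanning tree of the given configuration with edges of length at most $s$. Agents that are $j$ hops apart in the tree are within $js+at^2$ in $y(t)$. This gives T.1.

Let $Z$ be the set of midpoints of tree paths with $2H$ edges. If $Z$ is empty, then $\operatorname{diam}y(t)\le2Hs+at^2\le2\ell$. Otherwise, each member of $Z$ has $2H$ other agents within $\ell$. Any tree path that ends in $Z$ can be prolonged by $H$ edges, because its last agent has two branches of that length. Consequently, $Z$ contains the tree path between any two of its members. For the same reason, every agent is within $H$ hops of $Z$: on a longer shortest path to $Z$, the agent reached after $H$ hops would already belong to $Z$. Thus T.2 holds.

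For the second claim, if $\operatorname{diam}y(t)\le2\ell$, put all agents at $y_1(t)$. Otherwise, choose *centers* in $Z$ one at a time, starting anywhere. Suppose that some member of $Z$ is farther than $2\ell$ from all centers. Since $Z$ is $(s+at^2)$-connected, some member then has its nearest center at a distance in $(2\ell,\,2\ell+s+at^2]$. Make that member a center, and call the nearest earlier center its parent.

When the process stops, the balls of radius $\ell$ around the centers are disjoint, and every agent is within $3\ell$ of a center. Leave the first center in place. For each other center, space $2H+1$ agents of its ball evenly on the segment to its parent, starting at the center and stopping one gap short of the parent. By (4), the gaps are at most

$$\frac{2\ell+s+at^2}{2H+1}=s+\frac{3at^2}{2H+1}\le s+\frac\epsilon4.$$

Send all remaining agents to their nearest centers. The segments have length at most $3\ell$, so no agent moves more than $4\ell$. $\square$

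### C. Coordination of Moving Agents

By (3) and L.3, a motion that has accelerations at most $a$ and stays $s$-connected can exist only if the state passes $\mathsf T(a,s)$.

For the converse, let the state pass $\mathsf T(a,s)$ with $s=r-\epsilon$, and let $\kappa$ be its fly-by number. It suffices to bring the network to rest. It can then contract to a point along straight lines, as slowly as desired, while all distances decrease. Put

$$t_0=\sqrt{\frac{\epsilon}{4a}},\qquad\theta=\frac{\epsilon}{12\kappa r},\qquad t_k=(1+\theta)^kt_0.$$

By T.1, the free flight is $(s+\epsilon/4)$-connected on $[0,t_0]$. If $V=0$, the network is already at rest. If $0<V\le at_0$, the motion $x(t)=y\left(t-at^2/(2V)\right)$ retraces part of this flight and stops at time $V/a$, with accelerations at most $a$.

Assume then that $V>at_0$. Let $k^*\ge1$ be the first index with $at_{k^*}\ge V$, so that $t_{k^*}\le2V/a$. Write $\ell_k$ for the value of $\ell$ at $t_k$. Since $at_k^2\ge\epsilon/4$ and $s\ge r/2$, definition (4) gives

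$$r+at_k^2\le\ell_k\le11\,at_k^2\,r/\epsilon.\tag{7}$$

The first task is to construct, for each $k=0,\dots,k^*$, constant-velocity trajectories $z^k$ and a spanning tree such that, for $|t-t_k|\le\theta t_k$,

$$\|z^k_{ij}(t)\|\le r-\epsilon/2\ \text{ on the tree edges},\qquad\|z^k(t)-y(t)\|_\infty\le5\ell_k.\tag{8}$$

For $k=0$, take $z^0=y$ and a spanning tree of $y(t_0)$ with edges at most $s+\epsilon/4$. By (5), $t_0\|v_{ij}\|\le2\kappa r$ on these edges. Their lengths thus change by at most $2\kappa\theta r=\epsilon/6$, and (8) holds.

For $k\ge1$, L.3 provides an $(s+\epsilon/4)$-connected configuration $p$ within $4\ell_k$ of $y(t_k)$. Use a spanning tree of $p$ with edges at most $s+\epsilon/4$. If $k=k^*$, take $z^k\equiv p$. Then (8) holds because $\theta t_kV\le at_k^2\le\ell_k$.

If $0<k<k^*$, choose a maximal set of agents whose positions in $y(t_k)$ are at least $\ell_k$ apart. By (5) and (7), the map $y_j(t_k)\mapsto v_j$ is $(2\kappa/t_k)$-Lipschitz on this set. Extend it by L.1 to a field $\varphi$ on $\mathbb R^n$, and put

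$$z_i^k(t)=p_i+(t-t_k)\varphi(p_i).$$

The tree edges again change by at most $2\kappa\theta r=\epsilon/6$. Each agent $i$ has a chosen agent $j$ within $\ell_k$ in $y(t_k)$. Then $\|p_i-y_j(t_k)\|\le5\ell_k$, and (5) gives $t_k\|v_{ij}\|\le2\kappa\ell_k$. Hence

$$t_k\|\varphi(p_i)-v_i\|\le12\kappa\ell_k,\qquad\|z_i^k(t)-y_i(t)\|\le4\ell_k+12\kappa\theta\ell_k\le5\ell_k,$$

which completes the proof of (8).

The second task is to pass from $z^k$ to $z^{k+1}$ during $I_k=[t_k,t_{k+1}]$. Let $X_k$ be the $2n$-dimensional space of affine maps $I_k\to\mathbb R^n$, with the supremum norm. By (7) and (8), $z^k$ and $z^{k+1}$ are $(r-\epsilon/2)$-connected configurations in $X_k$, at distance at most

$$d=5\ell_k+5\ell_{k+1}\le440\,at_k^2\,r/\epsilon.$$

Apply L.2 with $m=2n$ and $\eta=\epsilon/(4r)$. Traverse each of the $B$ pieces from rest to rest in time $\theta t_k/B$, with a bang-bang profile. This gives a curve $\zeta(t)$, $t\in I_k$, of $(r-\epsilon/4)$-connected configurations in $X_k$, with

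$$\|\dot\zeta\|_\infty\le\frac{2B^2d}{\theta t_k},\qquad\|\ddot\zeta\|_\infty\le\frac{4B^3d}{(\theta t_k)^2}.$$

Write $\zeta_i(t)$ as the affine map $\tau\mapsto\alpha_i(t)+\tau\sigma_i(t)$, and evaluate it at the current time:

$$x_i(t)=\alpha_i(t)+t\sigma_i(t).$$

Evaluation does not increase distances, so $x(t)$ is $(r-\epsilon/4)$-connected. Moreover,

$$\dot x_i=(\dot\alpha_i+t\dot\sigma_i)+\sigma_i,\qquad\ddot x_i=(\ddot\alpha_i+t\ddot\sigma_i)+2\dot\sigma_i.$$

The slope of an element of $X_k$ is at most $2/(\theta t_k)$ times its norm. Therefore

$$\|\ddot x_i\|\le\|\ddot\zeta\|_\infty+\frac{4\|\dot\zeta\|_\infty}{\theta t_k}\le\frac{12B^3d}{(\theta t_k)^2}\le C_1\kappa^2a,$$

where $C_1\ge1$ depends only on $n$ and $r/\epsilon$.

Because $\dot\zeta$ vanishes at both ends of $I_k$, positions and velocities agree with those of $z^k$ at $t_k$ and with those of $z^{k+1}$ at $t_{k+1}$. Free flight on $[0,t_0]$, followed by these transitions, is thus a motion. It is at rest at $t_{k^*}\le2V/a$, and until then its speeds are at most $(1+2C_1\kappa^2)V$. Taking $C=3C_1$ gives the main theorem.

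**Theorem 2.** *Let $0<\epsilon\le r/2$. There is a constant $C$, depending only on $n$ and $r/\epsilon$, such that the following hold for every $N$, every initial state in $\mathbb R^n$ and every $a>0$.*

1. *If some motion with accelerations at most $a$ is $s$-connected at all times, then the state passes $\mathsf T(a,s)$.*
2. *If the state passes $\mathsf T(a,r-\epsilon)$ and has fly-by number $\kappa$, then some motion with accelerations at most $C\kappa^2a$ is $(r-\epsilon/4)$-connected at all times and brings all agents to rest at one point in finite time.*

*For the Euler-Lagrange network (1) under A.1–A.2, Problem 1 is therefore solvable only if the state passes $\mathsf T(\bar a,r)$. It is solvable if the state passes $\mathsf T(a,r-\epsilon)$ for some $a$ with $C\kappa^2a\le\underline a$ and $C\kappa^2V\le\bar v$.*

**Remark.** At a given time, the test takes $O(N^2)$ distance comparisons, since $Z$ can be taken to be a connected component of the agents that satisfy the count. The sufficiency proof uses T.1 only up to $t_0$, and T.2 only at the geometrically spaced times $t_1,\dots,t_{k^*}$. The theorem also shows that, for bounded $\kappa$, it is enough for a connected configuration to be reachable at each instant separately. Staying connected at all instants then costs only the margin and a constant factor in acceleration.

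## IV. Examples

This section gives analytical examples for agents with $\|\ddot x_i\|\le a$ and no speed limit. The first two show the limits of the theorems, and the last two apply Theorem 2.

### A. Connectivity Broken

*Theorem 1 needs the margin.* This example adapts the swapping instance of [15]. Let $N$ be even and $s=r-\epsilon$. Place the agents on a line with spacing $s$, and require agents $2j-1$ and $2j$ to exchange places, for every $j$. Consider an $r$-connected rest-to-rest motion of duration $T$, projected on the line.

The intervals of length $r$ centered at the agents always cover a length of at least $Ns-aT^2$. A pair within $s/2$ of each other creates an overlap of at least $s/2$. So at most $2(N\epsilon+aT^2)/s$ of the exchanging pairs are that close at once. Relative speeds are at most $aT$, so each of the $N/2$ pairs is that close for a time of at least $s/(aT)$. Integrating over time, with $Y=aT^2/s$, gives $N\le4Y(N\epsilon/s+Y)$. Hence

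$$\frac{aT^2}{s}\ge\min\left\{\frac{s}{8\epsilon},\ \sqrt{\frac N8}\right\}.$$

The constant of Theorem 1 must therefore grow at least like $\sqrt{r/\epsilon}$, and no constant works for $\epsilon=0$.

*Theorem 2 needs the fly-by number.* Take $n=2$, $r=2$ and $\epsilon=1$, and fix an integer $\Gamma\ge1$. The following state passes $\mathsf T(a,1)$, but cannot be kept $2$-connected with accelerations at most $\Gamma a$.

Put $K=2000\Gamma$, $d=8K^2$, $D=\Gamma d$ and $a=2d$, and let $V$ be large. Place resting agents at unit spacing along the grid of mesh $d$ in the square $[-4D,4D]^2$. There are at most $162\,\Gamma D$ of these *grid agents*. Draw $K$ lines through the origin at angles $k\pi/K$, $k=1,\dots,K$. Place resting agents at unit spacing on both rays of each line, from the boundary of the square out to distance $V^2$. On line $k$, add one fast agent whose free flight has speed $V$ and crosses the origin at time $\tau_k=1+k/\sqrt V$.

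The resting agents are $1$-connected. Along the rays, a fast agent is within $1$ of them. Inside the square, $t\ge1$, and it is within $d\le at^2/2$ of a grid agent. It overshoots the end of its ray by at most $Vt-V^2\le at^2/2$. By L.3, the state passes $\mathsf T(a,1)$.

Suppose that a $2$-connected motion has accelerations at most $\Gamma a$. At time $1$, each agent is offset from its free flight by at most $D$. As $V\to\infty$, these offsets change by $o(1)$ on $[1,\,1+(K+1)/\sqrt V]$. For $|t-\tau_k|\le D/V$, fast agent $k$ therefore sweeps, up to $o(1)$, a segment of length $2D$ that is parallel to line $k$ and within $2D$ of the origin. Only grid agents can then be in its range. So each point of the $K$ segments is within $3$ of the position of a grid agent at time $1$.

Mark at least $D/4$ points, spaced $7$ apart, on each segment. Discard the marks within $6$ of another segment. Since $\sin(\pi/K)\ge2/K$, each segment loses at most $K$ marks to each other segment. The remaining marks are more than $6$ apart and thus need distinct grid agents. Their number is at least $K(D/4-K^2)\ge250\,\Gamma D$, a contradiction.

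### B. Connectivity Preserved

*Launch from a point.* Let all agents start at the origin with arbitrary velocities, not all equal. Let $w$ be the least number for which $(v_1,\dots,v_N)$ is $w$-connected. Let $w_{ik}$ be the $k$-th smallest of the distances $\|v_{ij}\|$, $j\ne i$. Put

$$W^2=\max\Big\{w^2,\ \max_{i,k}\,w_{ik}^2/k\Big\}.$$

In a connected network, each agent has $k$ others within distance $kr$, for every $k<N$. By (3), connectivity thus requires $wt\le r+at^2$ and $w_{ik}t\le kr+at^2$ for all $t$. Together these give $W^2\le4ar$.

Conversely, take $s=\epsilon=r/2$ and $a=W^2/r$. Then T.1 holds because $w^2\le4as$. Also $t^2\le Hs/(6a)$, so $tW\sqrt{2H}\le Hs\le\ell$. If $2H<N$, every agent therefore has $2H$ others within $\ell$, and $Z$ can be the whole network. Otherwise, $\operatorname{diam}y(t)\le\ell$. So T.2 holds, and Theorem 2 applies with $\kappa=1$.

**Corollary 1.** *For agents launched from one point with no speed limit, the infimum $a^*$ of the acceleration bounds that permit $r$-connected coordination satisfies*

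$$\frac{W^2}{4r}\le a^*\le C\,\frac{W^2}{r},$$

*where $C$ depends only on $n$.*

For $N=2$, the lower bound is the two-agent condition of [6].

*Uniform expansion.* Let $x(0)$ be $(r-2\epsilon)$-connected and $v_i=\omega x_i(0)$ with $\omega>0$. Then $\kappa=1$ and $y(t)=(1+\omega t)x(0)$. For $0<\mu\le1$, call the network *$\mu$-thick* if at least $\mu(R/r)^2$ agents start within $R$ of each agent, for every $R\le\operatorname{diam}x(0)$. Assume this, and take $s=r-\epsilon$ and $a=8\omega^2r^2/(\mu\epsilon)$.

If $\omega t\le\epsilon/r$, then $y(t)$ is itself $s$-connected, and L.3 gives T.1 and T.2. If $\omega t>\epsilon/r$, then $\omega tr\le at^2$, which gives T.1. In that case also $1+\omega t\le2\omega tr/\epsilon$, so $H\ge12(1+\omega t)^2/\mu$. Unless $\operatorname{diam}y(t)\le2\ell$, the number of agents within $\ell$ of any agent is then at least

$$\frac{\mu\ell^2}{r^2(1+\omega t)^2}\ge\frac{\mu H^2}{4(1+\omega t)^2}\ge3H\ge2H+1.$$

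So the state passes the test, and Theorem 2 applies.

For comparison, consider the comb of agents at $\frac{3r}4(i,j)$, where $0\le i,j\le M$ are integers and either $j=0$ or $i$ is even. It meets the hypotheses with $\epsilon=r/8$ and an absolute constant $\mu$, and $N$ has order $M^2$. Its initial graph is a tree, so a controller that uses only initial links must keep all $M$ links on the line $j=0$. By (3), this requires $\frac34rM(1+\omega t)\le rM+at^2$ for all $t$, that is, $a\ge\frac9{16}M\omega^2r$.

**Corollary 2.** *With no speed limit, a $\mu$-thick, $(r-2\epsilon)$-connected network that expands at rate $\omega$ admits $r$-connected coordination with accelerations at most $C\omega^2r/\mu$, where $C$ depends only on $n$ and $r/\epsilon$. For the comb, every controller that uses only initial links needs accelerations of order at least $\sqrt N\,\omega^2r$.*

## V. Conclusions

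This paper has given an explicit test for coordination with bounded actuation when links may switch. The test is always necessary. For initial states with bounded fly-by number, it is also sufficient, up to a margin in the communication radius and an acceleration factor that does not depend on the network size. The key step is that a positive margin frees enough agents to rewire the whole network in a constant number of parallel moves. The examples show that relying on initial links alone can raise the required actuation by an unbounded factor.

The paper does not characterize feasibility in the presence of arbitrarily fast fly-bys, where the test is not sufficient. It also leaves open practical values of the constants, collision avoidance, and the realization of the planned motions by one-hop feedback.
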